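# Convergence of Inexact PMHSS Methods without Accurate Inner Solves for a Class of Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

Convergence theorems for inexact PMHSS methods with inner conjugate gradient (CG) solves ask for sufficiently accurate inner solutions. We prove convergence, in exact arithmetic, under conditions that demand no inner accuracy and do not involve the condition number $\kappa$. Consider an iteration that uses one positive definite solve per step and contracts by a factor $q<1$ in the energy norm, such as PMHSS with $P=W$ and any $\alpha>0$. It converges if CG stops no later than its smoothed relative residual reaches a tolerance *larger* than $q$. With an averaging step added, it converges under every stopping rule. For $\alpha=1$, this PMHSS iteration needs no averaging if the sum of the reciprocal Ritz values of the inner solve never decreases, or never grows by more than 10%, between outer steps. In contrast, for every sufficiently small fixed tolerance, the usual two-solve implementation with auxiliary matrices built from $W$ and $T$ diverges on some system of order two.

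## 1. Introduction

We study the linear system

$$Ax=b,\qquad A=W+iT\in\mathbb C^{n\times n},\tag{1}$$

where $W$ is real symmetric positive definite and $T$ is real symmetric positive semidefinite. Its solution is denoted by $x_*$. Bai, Benzi, and Chen introduced the modified Hermitian and skew-Hermitian splitting (MHSS) method for (1) and its preconditioned form, PMHSS [1, 2]. Li, Liang, and Wu [3] allowed two parameters and two real symmetric positive definite auxiliary matrices.

*The GPMHSS Method.* For $k=0,1,\dots$, set

$$\begin{aligned}x^{(k+1/2)}&=x^{(k)}+(\alpha P_1+W)^{-1}(b-Ax^{(k)}),\\ x^{(k+1)}&=x^{(k+1/2)}-i(\beta P_2+T)^{-1}(b-Ax^{(k+1/2)}).\end{aligned}\tag{2}$$

PMHSS is the case $\alpha=\beta>0$, $P_1=P_2=P$, and it always converges [2]. For the standard choice $P_1=P_2=W$, the two half steps combine into a single solve:

$$x^{(k+1)}=x^{(k)}+B^{-1}F(x^{(k)}),\qquad B=\beta W+T,\quad F(x)=\frac{\beta-i\alpha}{1+\alpha}(b-Ax).\tag{3}$$

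The iteration matrix of (3) is affine in $B^{-1}W$, so it is normal in the $B$-inner product. If $q$ is its spectral radius, then

$$\|x+B^{-1}F(x)-x_*\|_B\le q\,\|x-x_*\|_B\quad\text{for all }x.\tag{4}$$

*The Inexact Iteration.* Apply CG to $Bz=F(x^{(k)})$, starting from zero. Stop at some $z^{(k)}$ and set $x^{(k+1)}=x^{(k)}+z^{(k)}$.

Unconditional convergence is the main attraction of PMHSS, and the existing inexact theory loses it. The result in [3], like its model [4], needs inner tolerances below a problem-dependent threshold, and the choice of tolerances is left open there. Inner accuracy is also the hypothesis in the classical analysis [5] and in recent work on flexible GMRES [6]. Accuracy in the energy norm would suffice, but certifying it requires a lower bound for the spectrum of $B$ [7]. There are theorems for an arbitrary number of *linear* inner steps [8, 9], but CG is not linear. Moreover, since $A$ is not Hermitian, the inner and outer iterations do not minimize a common energy.

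This paper gives four results.

1. Under (4) with $q<1$, every tolerance $\eta\in(q,1)$ on the smoothed CG residual is safe. For (3) with $\alpha=\beta=1$, every $\eta\in(1/\sqrt5,1)$ is safe (Theorem 2).
2. For the latter method, any stopping rule is safe if one scalar, the *clock* of the inner solve, is controlled. With a suitable constant clock, $O(m)$ inner steps give a rate of order $\min\{1,m^2/(\kappa\ln m)\}$ (Theorem 4). A constant clock also works for (2) with suitably large auxiliary matrices (Theorem 5).
3. Under (4) with $q<1$, an averaged iteration converges for arbitrary numbers of inner steps (Theorem 6). This covers (3) whenever its exact form converges.
4. Small fixed tolerances are unsafe for (2) when $P_1,P_2$ are nonnegative combinations of $W$ and $T$. They are also unsafe for some iterations satisfying (4) with $q<1$ (Section 4).

The proofs start from an expansion of the CG iterate in its residuals, which goes back to Hestenes and Stiefel [10]. The clock is known in regularization theory [11], and Hucker, Reiß, and Stark [12] use it to compare the risks of CG, gradient flow, and ridge regression. Here it converts a truncated solve into a solve with a shifted matrix. The auxiliary sequence in Theorem 6 resembles those of relative-error proximal methods [13, 14], but it is not subject to any error criterion.

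Section 2 treats loose tolerances and Section 3 the clocked and averaged iterations. Section 4 contains the examples of divergence, and Section 5 concludes. Arithmetic is exact throughout.

## 2. Convergence Analysis for the Inexact PMHSS Method

Let $B$ be Hermitian positive definite with extreme eigenvalues $\lambda\le\Lambda$, and let $\kappa=\Lambda/\lambda$. Write $\langle u,v\rangle=\operatorname{Re}u^*Bv$ and $\|u\|_B^2=\langle u,u\rangle$. Put $e^{(k)}=x_*-x^{(k)}$.

For $Bz=r$, let $y=B^{-1}r$ and $z_0=0$. As long as $r_j=r-Bz_j\ne0$, CG is given by

$$\rho_j=\|r_j\|_2^2,\qquad d_j=\rho_j\sum_{p\le j}\frac{r_p}{\rho_p},\qquad \sigma_j=\frac{\rho_j}{\|d_j\|_B^2},\qquad z_{j+1}=z_j+\sigma_jd_j.$$

We use the following standard facts [10]. The $r_j$ are orthogonal, the $d_j$ are $B$-orthogonal, $y-z_j$ is $B$-orthogonal to $d_0,\dots,d_{j-1}$, and $\sigma_j\ge1/\Lambda$. In particular, $d_j^*r_p$ equals $\rho_j$ for $p\le j$ and zero for $p>j$. Define

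$$S_j=\sum_{p\le j}\frac1{\rho_p},\qquad \tau_m=\sum_{j<m}\sigma_j\rho_jS_j=\sum_{j<m}\frac{\|d_j\|_2^2}{\|d_j\|_B^2}.$$

The number $S_j^{-1/2}$ is the *smoothed residual norm*. It equals the MINRES residual norm [15], and we set it to zero if $r_j=0$.

We call $\tau_m$ the *clock*. It is the sum of the reciprocal Ritz values, and $m/\Lambda\le\tau_m\le m/\lambda$. Both quantities cost only scalar operations.

**Lemma 1.** *Let $r_l\ne0$ and $s>0$. Put $z=z_l+sd_l$ and $t=\tau_l+s\rho_lS_l$. Let $s_j=\sigma_j$ for $j<l$ and $s_l=s$, and define*

$$\pi_p=\frac1{t\rho_p}\sum_{j=p}^ls_j\rho_j,\qquad c_j=\sum_{p\le j}\pi_p,\qquad \hat z=\sum_{p=0}^l\pi_pz_p,\qquad h=z-\hat z.$$

*Then $0<c_j\le c_l=1$, $h=\sum_jc_js_jd_j$, and*

$$z=t\sum_p\pi_pr_p=t(r-B\hat z),\tag{5}$$

$$(B+t^{-1}I)z=r+Bh,\qquad t^{-1}\|z\|_2^2=\langle h,y\rangle=\sum_jc_js_j\rho_j.\tag{6}$$

*If $l\ge1$, then also*

$$\Lambda\tau_{l+1}\ge1+\frac{l^2}{\ln(\rho_0S_l)}.\tag{7}$$

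*Proof.* Insert the formula for $d_j$ into $z=\sum_js_jd_j$ and exchange the sums. This gives $z=t\sum_p\pi_pr_p$. The same exchange gives $t\sum_p\pi_p=\sum_js_j\rho_jS_j=t$, and (5) follows.

The coefficient of $d_j$ in $\hat z$ is $(1-c_j)s_j$, which gives the formula for $h$. The first identity in (6) is a rearrangement of (5). The second follows from $d_j^*z=t\rho_jc_j$ and $d_j^*r=\rho_j$.

Finally, $\rho_0S_0=1$, and for $j\ge1$,

$$\rho_jS_j=(1-S_{j-1}/S_j)^{-1}\ge1/\ln(S_j/S_{j-1}).$$

Sum over $j$, and use $\sigma_j\ge1/\Lambda$ and the Cauchy–Schwarz inequality to obtain (7). □

We record the geometry of an outer step. Let $v=x_*-x$ with $\|v\|_B=1$, and let $y=B^{-1}F(x)$ and $a=2v-y$. The vectors $y$ and $a$ are the difference and the sum of $v$ and $v-y$. Hence (4) implies

$$\langle a,y\rangle\ge1-q^2,\qquad \|a\|_B\|y\|_B\le1+q^2.\tag{8}$$

For (3) with $\alpha=\beta=1$, we have $y=\frac12(I+iK)v$ with $K=B^{-1}(T-W)$. The matrix $K$ is $B$-self-adjoint and $\|K\|_B\le1$. Thus $\langle v,y\rangle=\frac12$, and

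$$\|y\|_B^2\le\tfrac12,\qquad \langle a,y\rangle=1-\|y\|_B^2\ge\tfrac12,\qquad \|a\|_B^2\|y\|_B^2=(2+\|y\|_B^2)\|y\|_B^2\le\tfrac54.\tag{9}$$

**Theorem 2.** *Let $F$ be any map satisfying (4), and let $q<\eta<1$. In each inner solve, take any number $m_k\ge1$ of CG steps, but stop no later than the first index $j$ with $S_j^{-1/2}\le\eta\|r\|_2$. Let $t_k$ be the resulting clock. Then, with $\Gamma=\eta^2-q^2$,*

$$\|e^{(k+1)}\|_2^2\le\|e^{(k)}\|_2^2-\Gamma t_k\|e^{(k)}\|_B^2\le\left[1-\frac\Gamma\kappa\left(1+\frac{(m_k-1)^2}{\ln\eta^{-2}}\right)\right]\|e^{(k)}\|_2^2.\tag{10}$$

*For (3) with $\alpha=\beta=1$, the same holds for every $\eta\in(1/\sqrt5,1)$, with $\Gamma=(5\eta^2-1)/8$.*

*Proof.* Normalize $v=e^{(k)}$ as above, and write $m=m_k$. Apply Lemma 1 with $l=m-1$ and $s=\sigma_l$, so that $z=z_m$. The stopping rule gives $\rho_0S_l\le\eta^{-2}$.

Put $u_p=\|y-z_p\|_B^2/\|y\|_B^2$, so that $u_0=1$. Since $t\pi_p\rho_p=(u_p-u_m)\|y\|_B^2$, we have

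$$\pi_p\le\pi_0u_p\rho_0/\rho_p.\tag{11}$$

Summing over $p$ shows that $\pi_0\ge\eta^2$.

By (5) and $\langle y-z,y-z_p\rangle=\|y-z\|_B^2\ge0$,

$$\|v\|_2^2-\|v-z\|_2^2=t\sum_p\pi_p\langle2v-z,y-z_p\rangle\ge t\sum_p\pi_p\langle a,y-z_p\rangle.$$

Let $\phi<\pi/2$ be the angle between $a$ and $y$ in the real inner product $\langle\cdot,\cdot\rangle$. The vector $y-z_p$ is the sum of $u_py$ and a vector orthogonal to $y$ of length $\sqrt{u_p(1-u_p)}\,\|y\|_B$. Therefore

$$\langle a,y-z_p\rangle\ge\langle a,y\rangle\left(u_p-\sqrt{u_p(1-u_p)}\,\tan\phi\right).$$

Let $f\ge0$ be an upper bound for $u\big(\sqrt{u(1-u)}\tan\phi-u\big)$ on $[0,1]$. Keep the term $p=0$, discard the other nonnegative terms, and apply (11) to the negative ones. This gives

$$\|v\|_2^2-\|v-z\|_2^2\ge t\,\langle a,y\rangle\,\pi_0\left[1-f(\eta^{-2}-1)\right].\tag{12}$$

In general, (8) gives

$$\max_u\left(\sqrt{u(1-u)}\tan\phi-u\right)=\frac{\sec\phi-1}2\le\frac{q^2}{1-q^2}.$$

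With $f=q^2/(1-q^2)$, the bracket in (12) is positive, and the right side is at least $t(\eta^2-q^2)$.

Under (9), we have $\tan\phi\le2$. Since $u\big(2\sqrt{u(1-u)}-u\big)\le u-u^2\le\frac14$, we may take $f=\frac14$. The right side of (12) is then at least $t(5\eta^2-1)/8$.

The second inequality in (10) follows from (7) and $\|v\|_B^2\ge\lambda\|v\|_2^2$. □

We add three remarks.

(i) For PMHSS with $P=W$, one has $q\le\sqrt{1+\alpha^2}/(1+\alpha)$ [2]. Every $\alpha>0$ therefore has a safe tolerance that is independent of $W$, $T$, and $n$. For $\alpha=1$, the tolerance $1/2$ is safe.

(ii) The constant $1/\sqrt5$ cannot be lowered if the Euclidean error is to decrease at every step. Let $\eta<1/\sqrt5$. Any positive values of $\sigma_0,\sigma_1,\rho_1/\rho_0$ occur for some diagonal $B$ of order two and some $r$ with one real and one imaginary entry. Choose them so that $u_1=\frac12$ and $4<\rho_0/\rho_1<\eta^{-2}-1$, and let

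$$B^{1/2}KB^{-1/2}=\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

CG takes two steps. For one of the signs, the decrease of the squared error is exactly $t\langle a,y\rangle\pi_0\big(1-\rho_0/(4\rho_1)\big)<0$. A small perturbation makes $W$ definite.

(iii) The results of this section and the next extend to inner CG with a real symmetric positive definite preconditioner $C$, by congruence with $C^{-1/2}$. Euclidean norms of errors and residuals become $C$- and $C^{-1}$-norms, and $\lambda,\Lambda$ refer to $C^{-1}B$.

## 3. The Clocked and Averaged Iterations

A loose tolerance may end every inner solve after a few steps. In that case (10) guarantees only a rate of order $1/\kappa$. Longer solves can be made safe by controlling the clock. Algorithm 1 runs CG to a prescribed clock $t>0$, changing only the length of the last step.

> **Algorithm 1.** For $l=0,1,\dots$:
>
> 1. If $r_l=0$, return $z_l$.
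> 2. Set $s=(t-\tau_l)/(\rho_lS_l)$.
> 3. If $s\le\sigma_l$ or $s^2\|d_l\|_B^2\le\|z_l\|_B^2/100$, return $z_l+sd_l$.
> 4. Complete the ordinary CG step.

Call a pair $(z,t)$ with $t>0$ *admissible* in either of two cases:

- it is as in Lemma 1 and passes the test in line 3;
- $z=z_l=y$ and $t\ge\tau_l$.

Every output of Algorithm 1 is admissible. So is every ordinary CG iterate $z_m$, $m\ge1$, with its own clock $\tau_m$. Write $\|v\|_t^2=\|v\|_B^2+t^{-1}\|v\|_2^2$.

**Lemma 3.** *Let $(z,t)$ be admissible and let $\epsilon=1/100$. Then $\|z\|_B^2\le(1+\epsilon)\|y\|_B^2$, and for every $v$, with $a=2v-y$,*

$$\|v\|_t^2-\|v-z\|_t^2\ge\tfrac32\langle a,y\rangle-\epsilon\|y\|_B^2-\sqrt{\tfrac14+\epsilon}\;\|a\|_B\|y\|_B.\tag{13}$$

*For an ordinary iterate with its own clock, one may take $\epsilon=0$. If $t\Lambda\ge1$, Algorithm 1 uses at most $2+\sqrt{2t\Lambda\ln(10t\Lambda)}$ products with $B$.*

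*Proof.* In the situation of Lemma 1, $B$-orthogonality gives

$$\|h\|_B^2-\langle h,y\rangle=\sum_{j<l}(c_j^2-c_j)\sigma_j\rho_j+s^2\|d_l\|_B^2-s\rho_l.$$

If $s\le\sigma_l$, this is nonpositive, and $\|z\|_B\le\|z_{l+1}\|_B\le\|y\|_B$. Otherwise it is at most $\epsilon\|y\|_B^2$, and $\|z\|_B^2\le(1+\epsilon)\|z_l\|_B^2$. If $z=z_l=y$ and $t\ge\tau_l$, multiply the vector $h$ belonging to $(z_l,\tau_l)$ by $\tau_l/t$. This preserves the first two equalities in (6) and the inequality $\|h\|_B^2\le\langle h,y\rangle$. In all cases,

$$\|h-\tfrac12y\|_B^2\le(\tfrac14+\epsilon)\|y\|_B^2.\tag{14}$$

By (6), the left side of (13) equals $2\langle v,y\rangle-\|z\|_B^2+\langle a,h\rangle$. Inserting (14) and the bound for $\|z\|_B$ proves (13).

Suppose that Algorithm 1 does not return at an index $l\ge1$. Then $\tau_{l+1}<t$. Since $\|d_l\|_2^2=\rho_l^2S_l$,

$$\frac{\Lambda t^2}{S_l}\ge s^2\|d_l\|_B^2>\frac{\|z_l\|_B^2}{100}\ge\frac{\rho_0}{100\Lambda}.$$

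Thus $\rho_0S_l<(10t\Lambda)^2$, and (7) gives $l^2<2t\Lambda\ln(10t\Lambda)$. The bound on the number of products follows. □

For an ordinary iterate, (6) and (14) say that

$$\left\|\tfrac23(B+\tau_m^{-1}I)z_m-r\right\|_{B^{-1}}\le\tfrac13\|r\|_{B^{-1}}.$$

However early CG is stopped, it has solved a shifted system to a fixed relative accuracy, up to a scaling. In (2), such a shift only changes the auxiliary matrices. This explains the next two theorems.

**Theorem 4.** *Consider (3) with $\alpha=\beta=1$, so that $B=W+T$. Let the inner solves produce any admissible pairs $(z^{(k)},t_k)$, and put $\omega_k=\lambda t_k/(1+\lambda t_k)$.*

*(a) If $t_{k+1}\ge t_k$ for all $k$, then*

$$\|e^{(k+1)}\|_{t_{k+1}}^2\le(1-\omega_k/6)\,\|e^{(k)}\|_{t_k}^2.$$

*(b) If $t_{k+1}\le1.1\,t_k$ for all $k$, then $U_k=\|e^{(k+1)}\|_2^2+t_k\|e^{(k+1)}\|_B^2$ satisfies*

$$U_{k+1}\le(1-\omega_k/12)\,U_k.$$

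*In either case the iteration converges linearly if $\inf_kt_k>0$.*

*Proof.* For $\|v\|_B=1$, the bounds (9) show that the right side of (13) is at least

$$0.75-0.005-\sqrt{0.26\cdot1.25}>\tfrac16.$$

Hence

$$\|e^{(k+1)}\|_{t_k}^2\le\|e^{(k)}\|_{t_k}^2-\tfrac16\|e^{(k)}\|_B^2.\tag{15}$$

We have $\|v\|_B^2\ge\omega_k\|v\|_{t_k}^2$, and $\|v\|_t$ is nonincreasing in $t$. This proves (a).

For (b), multiply (15) at index $k+1$ by $t_{k+1}$ to get

$$U_{k+1}\le\|e^{(k+1)}\|_2^2+\tfrac56t_{k+1}\|e^{(k+1)}\|_B^2\le U_k-\tfrac1{12}t_k\|e^{(k+1)}\|_B^2\le(1-\omega_k/12)U_k.\qquad\square$$

Either condition can be added to any stopping rule that takes at least one step, and neither needs spectral information.

- For (a), whenever the rule would stop with a clock below $t_{k-1}$, continue with Algorithm 1 for $t=t_{k-1}$. This only prolongs solves.
- For (b), run Algorithm 1 with $t=1.1\,t_{k-1}$ and stop earlier if the rule says so. This never adds steps, and $t_k\ge\min\{1.1\,t_{k-1},1/\Lambda\}$.

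For $m\ge2$, the constant clock $t=m^2/(\Lambda\ln m)$ costs $O(m)$ products per outer step and gives $\omega_k\ge\frac12\min\{1,m^2/(\kappa\ln m)\}$. Any constant clock $t\ge1/\lambda$ gives the factor $11/12$ in (a), independently of $W$ and $T$. A wrong estimate of $\lambda$ or $\Lambda$ affects the cost but cannot destroy convergence.

The argument also applies to every $F$ satisfying (4) with $q<1/\sqrt2$. For ordinary iterates, (8) and (13) give (15) with $1-2q^2$ in place of $1/6$.

We next treat the method with two solves.

**Theorem 5.** *Let $H=W+T$ and $\nu\ge20$. Suppose that both $\alpha P_1+W$ and $\beta P_2+T$ lie between $\nu H$ and $(\nu+1)H$ in the Loewner order; for example, $P_1=P_2=H$ and $\alpha=\beta=\nu$. Perform both solves in (2) by Algorithm 1 with the same fixed $t>0$. Then $E(v)=\nu\|v\|_H^2+t^{-1}\|v\|_2^2$ satisfies*

$$E(e^{(k+1)})\le E(e^{(k)})-\tfrac1{10}\|e^{(k)}\|_H^2,$$

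*and the iteration converges linearly.*

*Proof.* Consider a half step with inner matrix $B$ and error $v$, where $\|v\|_H=1$. Its right-hand side is $r=Av$ or $r=-iAv$, so $\langle v,y\rangle$ equals $v^*Wv$ or $v^*Tv$, respectively.

The first bound in (9), applied with the matrix $H$, gives $\|r\|_{H^{-1}}\le1$. Therefore

$$\|y\|_B^2\le1/\nu,\qquad \|a\|_B\|y\|_B\le2+1/\nu,\qquad \|z\|_H\le\sqrt{1.01}/\nu<0.051.$$

By (13), $\|v\|_t^2$ decreases by at least $3\langle v,y\rangle-1.02-2.02/\nu$. Since $0\preceq B-\nu H\preceq H$, replacing $B$ by $\nu H$ in this norm costs at most $2\|z\|_H$. Hence, by homogeneity,

$$E(v)-E(v-z)\ge3\langle v,y\rangle-1.23\|v\|_H^2.$$

Now let $v=e^{(k)}$ have $\|v\|_H=1$, and let $v'=e^{(k+1/2)}$. Then $v'^*Tv'\ge v^*Tv-0.102$ and $\|v'\|_H^2\le1.105$. The two half steps together decrease $E$ by at least $3(1-0.102)-1.23\cdot2.105>0.1$. □

All conditions on the stopping rule can be dropped if $F$ is evaluated at an averaged iterate. The vector $\hat z$ in Lemma 1 satisfies

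$$t\hat z=\sum_js_j\rho_j\sum_{p\le j}z_p/\rho_p.$$

It can therefore be accumulated in two extra vectors, without further matrix products.

> **Algorithm 2.** Set $w^{(0)}=x^{(0)}$, and stop if $F(x^{(0)})=0$. For $k=0,1,\dots$:
>
> 1. Set $r=F(x^{(k)})+B(x^{(k)}-w^{(k)})$.
> 2. Take any positive number of CG steps for $Bz=r$. Let $z$ be the iterate, $t_k$ its clock, and $\hat z$ the average in Lemma 1. If $r=0$, set $z=\hat z=0$ and $t_k=t_{k-1}$.
> 3. Set $\bar t_k=\max_{j\le k}t_j$ and $\theta_k=t_k/(2\bar t_k)$.
> 4. Set $w^{(k+1)}=w^{(k)}+z$ and $x^{(k+1)}=(1-\theta_k)x^{(k)}+\theta_k(w^{(k)}+\hat z)$.

**Theorem 6.** *Let $F$ be any map satisfying (4) with $q<1$. For Algorithm 2, put $\bar t_{-1}=t_0$ and*

$$V_k=\|x^{(k)}-x_*\|_B^2+\frac{\|w^{(k)}-x_*\|_2^2}{2\bar t_{k-1}}.$$

*For every choice of the numbers of inner steps,*

$$V_{k+1}\le\left(1+\frac{(1-q^2)\lambda t_k}{1+3\lambda\bar t_k}\right)^{-1}V_k.\tag{16}$$

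*Consequently, $x^{(k)}$ and $w^{(k)}$ converge to $x_*$ at least linearly.*

*Proof.* Drop the index $k$, and set

$$\xi=x-x_*,\qquad v=w-x_*,\qquad v'=v+z,\qquad \hat v=v+\hat z,\qquad g=v+y.$$

Then $g=\xi+B^{-1}F(x)$, so $\|g\|_B\le q\|\xi\|_B$. By (5), $z=tB(g-\hat v)$. Expanding the squares gives

$$t^{-1}\left(\|v'\|_2^2-\|v\|_2^2\right)=\|g\|_B^2-\|\hat v\|_B^2-\|y\|_B^2+\|\hat z\|_B^2+t^{-1}\|z\|_2^2.$$

By Lemma 1,

$$\|\hat z\|_B^2+t^{-1}\|z\|_2^2=\sum_j\big[(1-c_j)^2+c_j\big]\sigma_j\rho_j\le\|z\|_B^2=\|y\|_B^2-\|g-v'\|_B^2.$$

Therefore

$$\|v'\|_2^2-\|v\|_2^2\le t\left(\|g\|_B^2-\|\hat v\|_B^2-\|g-v'\|_B^2\right),\tag{17}$$

which is trivially true also when $r=0$.

The new outer error $\xi'=(1-\theta)\xi+\theta\hat v$ satisfies

$$\|\xi'\|_B^2=(1-\theta)\|\xi\|_B^2+\theta\|\hat v\|_B^2-\theta(1-\theta)\|\hat v-\xi\|_B^2.$$

Divide (17) by $2\bar t_k$ and add this identity. Since $\bar t_k\ge\bar t_{k-1}$, we obtain $V_{k+1}\le V_k-\theta D$, where

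$$D=(1-q^2)\|\xi\|_B^2+\|g-v'\|_B^2+(1-\theta)\|\hat v-\xi\|_B^2.$$

We have $\|v'\|_B\le q\|\xi\|_B+\|g-v'\|_B$ and $\|\xi'\|_B\le\|\xi\|_B+\theta\|\hat v-\xi\|_B$. The Cauchy–Schwarz inequality and $\theta\le\frac12$ then give

$$(1-q^2)\|v'\|_B^2\le D,\qquad(1-q^2)\|\xi'\|_B^2\le\tfrac32D.$$

Thus $(1-q^2)V_{k+1}\le\big(\frac32+\frac1{2\lambda\bar t_k}\big)D$, and (16) follows. Finally, $1/\Lambda\le t_k\le n/\lambda$, so the factor in (16) is bounded away from one. □

## 4. Examples of Divergence

In this section, each inner solve stops at the first index with $\|r_j\|_2\le\eta\|r\|_2$. The smoothed test gives the same decisions in both constructions.

**Theorem 7.** *Let $\alpha P_1=a_1W+a_1'T$ and $\beta P_2=a_2W+a_2'T$ with fixed nonnegative coefficients. For every sufficiently small $\eta>0$, there are positive definite $W,T\in\mathbb R^{2\times2}$ for which the inexact form of (2) diverges geometrically on an open set of initial vectors. The inner condition numbers are $O(\eta^{-2})$. The exact iteration converges on these matrices in the PMHSS case, and they can be chosen so that it converges when $P_1=T$, $P_2=W$, and $\alpha,\beta>0$.*

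*Proof.* Let

$$W=\begin{pmatrix}\delta&\gamma/\eta\\ \gamma/\eta&\delta L/\eta^2\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\0&L/\eta^2\end{pmatrix},$$

where $\delta$, $\gamma$, and then a large $L$ will be fixed independently of $\eta$. Write residuals as $(\xi,\zeta/\eta)$ and corrections as $(\xi',\eta\zeta'/L)$. In these coordinates, $\varphi W+\psi T$ acts as

$$\begin{pmatrix}c&\varphi\gamma/L\\ \varphi\gamma&c\end{pmatrix},\qquad c=\varphi\delta+\psi.\tag{18}$$

Let $b_1=(1+a_1)\delta+a_1'$ and $b_2=a_2\delta+a_2'+1$ be the values of $c$ for the two inner matrices. Put

$$\mu_1=1-\frac{\delta+i}{b_1},\qquad \mu_2=1+\frac{i(\delta+i)}{b_2}.$$

Fix $\delta\in(0,1)$ so small that $2\delta b_1<1$. Then $|\mu_1|>1$ and $0<|\mu_2|<1$.

Let $u=\zeta/\xi$ range over a compact set that excludes zero. The first CG step has length $\eta^2(cL)^{-1}(1+O(\eta^2))$. It gives $\xi'=O(\eta^2)\xi$ and $\zeta'=(1+O(\eta^2))\zeta/c$, and its relative residual is

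$$\frac{\eta}{|u|}\left(1+O(\eta+L^{-1})\right).$$

In the limit $\eta\to0$, $L\to\infty$, CG therefore stops after one step if $|u|>1$. If $|u|<1$, it takes a second step and is exact.

In this limit, (18) shows that an exact first half step maps

$$(\xi,u)\mapsto(\mu_1\xi,\;u+\chi),\qquad \chi=\gamma\,\frac{(1+a_1)(\delta+i)-b_1}{b_1^2\mu_1},$$

where $\chi/\gamma\ne0$. A second half step with one CG step maps $(\xi,u)\mapsto(\xi,\mu_2u)$.

The composite map $u\mapsto\mu_2(u+\chi)$ has the attracting fixed point $u_*=\mu_2\chi/(1-\mu_2)$. Choose $\gamma>0$ so that $|u_*|=|\mu_2|^{1/2}$. Then $|u_*+\chi|=|\mu_2|^{-1/2}$. Hence a small closed disk about $u_*$ satisfies $0<|u|<1<|u+\chi|$ and is mapped into its interior.

All the limits are uniform on this disk. For a sufficiently large fixed $L$ and all sufficiently small $\eta$, the true iteration therefore makes the same stopping decisions, keeps $u$ in the disk, and multiplies $|\xi|$ by at least $(1+|\mu_1|)/2>1$. The condition number bound is evident from the form of $W$ and $T$.

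Exact PMHSS converges by [2]. In general, (18) shows that the exact spectral radius tends to $|\mu_1\mu_2|$ as $L\to\infty$. For $P_1=T$ and $P_2=W$, this number tends to zero with $\delta$. □

The inequality $\|r_j\|_{B^{-1}}\le\eta\sqrt\kappa\,\|r\|_{B^{-1}}$ turns the residual test into an energy norm test when $\eta$ is a small multiple of $\kappa^{-1/2}$. Theorem 7 shows that this order cannot be relaxed in general. It applies in particular to $P_1=P_2=W+T$ with $\alpha=\beta=20$, where Theorem 5 gives convergence after changing only the way CG is stopped.

*Example 8.* A tight tolerance can also fail with one solve per step. Let

$$J=\operatorname{diag}(1,2/\eta),\qquad G=\frac14\begin{pmatrix}-2&3i\\3i&-2\end{pmatrix},\qquad A=(1+i)J(I-G)J.$$

Take $B=J^2$ and $F(x)=\frac{1-i}2(b-Ax)$. Here $W$ and $T$ are positive definite and $W+T=3B$, so the correction is three times that of PMHSS with $P=W$ and $\alpha=1$. Condition (4) holds with $q=\sqrt{13}/4<0.902$.

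Write $F(x)=J(\xi,\zeta)^T$ and let $\eta\to0$. As in the preceding proof, CG is exact if $|\zeta/\xi|<\frac12$, and then $(\xi,\zeta)^T$ is multiplied by $G$. If $|\zeta/\xi|>\frac12$, CG stops after one step, and $(\xi,\zeta)$ becomes $(\xi+\frac{3i}4\zeta,-\frac12\zeta)$. An exact step followed by a truncated one has the matrix

$$\frac1{16}\begin{pmatrix}-17&6i\\-6i&4\end{pmatrix},$$

whose eigenvalues are $(-13\pm\sqrt{585})/32$, approximately $0.350$ and $-1.162$.

The dominant eigenvector has $|\zeta/\xi|\approx0.27$, and its image under $G$ has $|\zeta/\xi|\approx0.88$. The alternation is therefore consistent with the stopping rule, and a small disk of ratios about the dominant one is mapped into its interior. Hence the iteration diverges for every sufficiently small $\eta$.

On the same systems, it converges with the smoothed tolerance $0.95$ by Theorem 2. Algorithm 2 converges on them with any tolerance.

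## 5. Conclusion

Inexact PMHSS iterations do not need accurate inner solves. With one solve per step and a contraction in the energy norm, convergence follows from a loose tolerance on the smoothed residual, or from averaging. For $P=W$ and $\alpha=1$, it also follows from control of the clock, which permits inner solves of any length. A small fixed residual tolerance does not in general guarantee convergence.

We have not determined whether (3) with $\alpha=\beta=1$ converges under a completely arbitrary stopping rule, with neither a clock condition nor averaging. The examples of Section 4 do not cover that case. The effect of rounding errors also remains open.
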